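\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[text={6.5in,9.25in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\C{\mathcal{C}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\CF{\mathrm{CF}}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
\textbf{\Large Elementary proofs of the algebraic signatures\\[2pt]
of convex and non-convex codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A binary code is \emph{convex} if it records the intersection patterns of open
convex sets in a Euclidean space. For codes containing the all-zeros word,
Curto, Gross, Jeffries, Morrison, Rosen, Shiu and Youngs gave two conditions on
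the canonical form of the neural ideal that rule out convexity, and a third
that characterizes intersection-complete codes and so guarantees convexity. We
give short, self-contained proofs of these results. The Nerve Lemma and the
non-contractibility of spheres are replaced by a walk that enters each of the
relevant convex sets and never leaves any of them. The convexity of
intersection-complete codes follows from a one-line formula, adapted from a
construction of Cruz, Giusti, Itskov and Kronholm.

\medskip
\noindent\textbf{Keywords:} convex codes, neural ideal, canonical form,
intersection-complete codes, Klee--Berge lemma

\section{Introduction}

Neurons with convex receptive fields produce \emph{convex codes}, and a basic
problem is to recognize such codes from their codewords alone. Curto et al.\
\cite{signatures} approached this problem through the \emph{neural ideal} and
its \emph{canonical form}, both introduced in \cite{ring}. They proved two main
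theorems, one giving algebraic signatures of non-convex codes and one giving
the signature of intersection-complete codes, which are convex.

Each of their proofs rests on a substantial outside result. The first uses the
Nerve Lemma, together with the fact that a sphere is not contractible. The
second uses the theorem of \cite{CGIK} that max intersection-complete codes are
convex. In this paper we prove both theorems in full without these results.
The only topological facts we use are that convex sets are connected and that
an open cover of a compact metric space has a Lebesgue number.

Section~\ref{sec:background} sets up notation. Section~\ref{sec:results} states
the two theorems and compares our arguments with earlier ones, and
Section~\ref{sec:illustrations} illustrates the statements.
Section~\ref{sec:nonconvex} contains the walk and the proof of the first
theorem. Section~\ref{sec:convex} proves the second theorem, and
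Section~\ref{sec:examples} gives two examples concerning the proofs.

\subsection{Background}\label{sec:background}

A \emph{code} on $n$ neurons is a collection $\C$ of subsets of
$[n]=\{1,\dots,n\}$, called \emph{codewords}. We identify subsets with their
indicator vectors in $\F_2^n$. As in \cite{signatures}, we assume throughout
that $\emptyset\in\C$.

\subsubsection*{Algebra of neural codes}

For disjoint $\sigma,\tau\subseteq[n]$, put $x_\sigma=\prod_{i\in\sigma}x_i$
and define the \emph{pseudo-monomial}
\[
f_{\sigma,\tau}=x_\sigma\prod_{i\in\tau}(1-x_i)\ \in\ \F_2[x_1,\dots,x_n].
\]
Thus $f_{\sigma,\tau}(v)=1$ exactly when $v$ contains $\sigma$ and misses
$\tau$. In particular, $\chi_v=f_{v,[n]\setminus v}$ is nonzero only at $v$.
The \emph{neural ideal} is $J_\C=\langle\chi_v\mid v\notin\C\rangle$. The
following description of its pseudo-monomials goes back to \cite{ring}.

\begin{lemma}\label{lem:dictionary}
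$f_{\sigma,\tau}\in J_\C$ if and only if every codeword containing $\sigma$
meets $\tau$.
\end{lemma}

\begin{proof}
The condition says that $f_{\sigma,\tau}$ vanishes on $\C$. Every generator of
$J_\C$ vanishes on $\C$, so the condition is necessary. Conversely, multiply
$f_{\sigma,\tau}$ by $x_k+(1-x_k)=1$ for each $k\notin\sigma\cup\tau$ and
expand. This writes it as the sum of the $\chi_v$ with $f_{\sigma,\tau}(v)=1$.
If $f_{\sigma,\tau}$ vanishes on $\C$, these are all generators.
\end{proof}

A pseudo-monomial in $J_\C$ is \emph{minimal} if it is not a multiple of a
pseudo-monomial of smaller degree in $J_\C$. The minimal ones make up the
\emph{canonical form} $\CF(J_\C)$. Directly from this definition, every
pseudo-monomial in $J_\C$ is a multiple of a minimal one, and deleting factors
from a minimal one takes it out of $J_\C$. Since $\emptyset\in\C$, each
$f_{\sigma,\tau}\in J_\C$ has $\sigma\neq\emptyset$. We write $\CF^1(J_\C)$ for
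the elements of the canonical form with $\tau=\emptyset$, and $\CF^2(J_\C)$ for
the others.

\subsubsection*{Convex codes}

Given sets $U_1,\dots,U_n\subseteq\R^d$, the \emph{pattern} of a point $y$ is
$w(y)=\{i\mid y\in U_i\}$.

\begin{definition}
The sets $U_1,\dots,U_n$ \emph{realize} $\C$ if $\C=\{w(y)\mid y\in\R^d\}$.
The code $\C$ is \emph{convex} if, for some $d$, it is realized by open convex
sets.
\end{definition}

Write $U_\sigma=\bigcap_{i\in\sigma}U_i$. In any realization of $\C$,
Lemma~\ref{lem:dictionary} reads
\begin{equation}\label{eq:RF}
f_{\sigma,\tau}\in J_\C\iff U_\sigma\subseteq\bigcup_{i\in\tau}U_i,
\qquad\text{and in particular}\qquad
x_\sigma\in J_\C\iff U_\sigma=\emptyset .
\end{equation}

\subsection{Summary of main results}\label{sec:results}

\paragraph{Detecting non-convex codes.}
Let $G_\C(\sigma,\tau)$ be the graph on $\tau$ in which distinct $i$ and $j$
are adjacent when $x_\sigma x_ix_j\notin J_\C$.

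\begin{theorem}[{\cite[Theorems 1.7 and 2.4]{signatures}}]\label{thm:nonconvex}
Let $\C$ be a code with $\emptyset\in\C$, and let
$f_{\sigma,\tau}\in\CF^2(J_\C)$. Each of the following conditions implies that
$\C$ is not convex.
\begin{enumerate}
\item[(i)] $G_\C(\sigma,\tau)$ is disconnected.
\item[(ii)] $x_\sigma x_\tau\in\CF^1(J_\C)$.
\item[(iii)] $x_{\tilde\sigma}x_\tau\in\CF^1(J_\C)$ for some
$\tilde\sigma\subseteq\sigma$, while $x_{\sigma'}x_{\tau'}\notin\CF^1(J_\C)$
for all $\sigma'\subseteq\sigma$ and $\tau'\subsetneq\tau$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are the first main theorem of \cite{signatures}. Part (iii)
is the more general signature A-4 of that paper, and its signature A-1 is the
case $|\tau|=2$ of (i).

For (i) we use the connectedness argument already indicated in
\cite{signatures}. The difficulty lies in (ii) and (iii). Besides the Nerve
Lemma, one can obtain these from the theorem of Chen, Frick and Shiu
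\cite{CFS} that open convex sets with convex union have a collapsible nerve.
What is really needed, however, is only the open-set form of an intersection
lemma of Klee \cite{Klee} and Berge \cite{Berge}, which is
Lemma~\ref{lem:walk} below.

That lemma is classical, and \cite{Vesely} treats an extension covering both
open and closed sets. Lehel and T\'oth \cite{LT} collect three proofs for
compact sets: by induction with a separating hyperplane (see also \cite{BEM}),
by Sperner's lemma, and by the KKM lemma. Our proof applies to open sets
directly and uses none of these tools. The closest argument we know is the one
of Granas and Lassonde \cite{GL} for closed convex sets. As we recall it, they
minimize the largest distance to the sets, and then move the minimizer toward
a point lying in all but one of them. The idea of that move is theirs. We
repeat it with a fixed step size, so that there is no function to minimize and
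no passage between open and closed sets. We have not seen this form of the
argument elsewhere.

\paragraph{Detecting convex codes.}
A code is \emph{intersection-complete} ($\cap$-complete) if $a\cap b\in\C$
whenever $a,b\in\C$.

\begin{theorem}[{\cite[Theorem 1.9]{signatures}}]\label{thm:convex}
A code $\C$ with $\emptyset\in\C$ is $\cap$-complete if and only if every
$f_{\sigma,\tau}\in\CF(J_\C)$ has $|\tau|\le1$. In that case $\C$ is convex.
\end{theorem}

The equivalence is the classical correspondence between closure under
intersection and Horn clauses, due to McKinsey \cite{McKinsey} and Horn
\cite{Horn}. We use the classical argument and claim no novelty for it. For
other short arguments in the language of codes, see
\cite[Proposition 3.1]{Jeffs} and \cite[Proposition 3.1]{GKS}.

The proof of convexity in \cite{CGIK} has two stages. An arrangement of
half-spaces first realizes the intersections of the maximal codewords
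\cite[Proposition 4.3]{CGIK}. The remaining codewords are then added by cutting
small pieces from a ball \cite[Theorem 1.3]{CGIK}. We use the same arrangement
with one half-space for \emph{every} codeword, and the second stage disappears.
Table~\ref{tab:comparison} summarizes the changes.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Statement & Route in \cite{signatures} & Route here\\
\midrule
Signatures (ii), (iii) & links, Nerve Lemma, spheres & one walk\\
$\cap$-complete $\Leftrightarrow$ $|\tau|\le1$ & restricted codes and covers
 & two codewords\\
$\cap$-complete $\Rightarrow$ convex & two-stage construction of \cite{CGIK}
 & formula \eqref{eq:realization}\\
\bottomrule
\end{tabular}
\caption{Comparison of the proofs.}\label{tab:comparison}
\end{table}

The heavier tools do give information beyond the two theorems, which we do not
recover. The Nerve Lemma also applies to non-convex good covers, and
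\cite{CGIK} handles a larger class of codes with a better dimension bound.

\subsection{Examples illustrating the main results}\label{sec:illustrations}

We abbreviate $\{1,2\}$ to $12$, and so on.

\begin{example}[Theorem~\ref{thm:nonconvex}]
For $\C=\{\emptyset,12,13\}$, the canonical form contains $x_1(1-x_2)(1-x_3)$,
and $x_1x_2x_3\in J_\C$. The graph $G_\C(1,23)$ is a pair of isolated vertices,
so (i) applies.

For $\C=2^{[4]}\setminus\{1,1234\}$, the canonical form consists of
$x_1(1-x_2)(1-x_3)(1-x_4)$ and $x_1x_2x_3x_4$. Now $G_\C(1,234)$ is a triangle,
so (i) does not apply, but (ii) does.
\end{example}

\begin{example}[Theorem~\ref{thm:convex}]\label{ex:complete}
The code $\C=\{\emptyset,1,12,13\}$ has canonical form
\[
\{x_2x_3,\ x_2(1-x_1),\ x_3(1-x_1)\}.
\]
Each element has $|\tau|\le1$, so $\C$ is $\cap$-complete and convex.
\end{example}

\section{Detecting non-convex codes}\label{sec:nonconvex}

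\subsection{A walk into the intersection}

The plan is to move through the receptive fields in such a way that every
neuron eventually switches on and no neuron ever switches off.

\begin{lemma}[Klee--Berge, for open sets]\label{lem:walk}
Let $(U_i)_{i\in\tau}$ be a finite nonempty family of open convex sets in
$\R^d$. For each $i\in\tau$, let $p_i$ be a point that lies in $U_j$ for all
$j\ne i$. If the $U_i$ cover $P=\conv\{p_i\mid i\in\tau\}$, then some point of
$P$ lies in all of them.
\end{lemma}

\begin{proof}
Choose $\eps\in(0,1)$ so that $\eps\diam P$ is less than a Lebesgue number of
the cover of the compact set $P$. For each $y\in P$, the set
$(1-\eps)y+\eps P\subseteq P$ then lies in a single $U_i$. For that $i$,
\[
(1-\eps)y+\eps p_i\in U_i .
\]
Call the move from $y$ to this point an \emph{$i$-step}. Start anywhere in $P$
and take steps forever. Fix $j\in\tau$.

\emph{The walk never leaves $U_j$.} A $j$-step ends in $U_j$ by construction.
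Any other step moves toward a point $p_i\in U_j$, so by convexity it cannot
exit $U_j$.

\emph{The walk enters $U_j$.} This is clear if a $j$-step ever occurs.
Otherwise every step moves toward a point of the convex set
$F=\conv\{p_i\mid i\ne j\}$, and so multiplies the distance to $F$ by at most
$1-\eps$. Since $F$ is a compact subset of the open set $U_j$, the walk enters
$U_j$.

Hence, after finitely many steps, the walk lies in every $U_j$.
\end{proof}

\subsection{From signatures to non-convexity}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Suppose that open convex sets $U_1,\dots,U_n$ realize $\C$. Then $U_\sigma$ is
convex, and by \eqref{eq:RF} it is covered by the $U_i$ with $i\in\tau$.

(i) Split $\tau$ into nonempty parts $\alpha$ and $\beta$ with no edge between
them. The open sets $U_\sigma\cap\bigcup_{i\in\alpha}U_i$ and
$U_\sigma\cap\bigcup_{i\in\beta}U_i$ cover $U_\sigma$, and they are disjoint by
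\eqref{eq:RF}. Neither is all of $U_\sigma$, because
$f_{\sigma,\alpha},f_{\sigma,\beta}\notin J_\C$ by minimality. So $U_\sigma$ is
disconnected, a contradiction.

(ii) and (iii). In both cases,
\[
x_\sigma x_\tau\in J_\C
\qquad\text{and}\qquad
x_\sigma x_{\tau\setminus\{i\}}\notin J_\C\quad\text{for all } i\in\tau .
\]
In (ii) this is minimality. In (iii), $x_\sigma x_\tau$ is a multiple of
$x_{\tilde\sigma}x_\tau$, and an element of $\CF(J_\C)$ dividing
$x_\sigma x_{\tau\setminus\{i\}}$ would be one of the excluded monomials
$x_{\sigma'}x_{\tau'}$.

By \eqref{eq:RF} we may therefore pick
$p_i\in U_{\sigma\cup(\tau\setminus\{i\})}$ for each $i\in\tau$. The convex
hull of these points lies in $U_\sigma$, so it is covered by the $U_i$ with
$i\in\tau$. Lemma~\ref{lem:walk} gives a point of $U_\sigma\cap U_\tau$,
contradicting $x_\sigma x_\tau\in J_\C$.
\end{proof}

\section{Detecting convex codes}\label{sec:convex}

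\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Suppose that $f_{\sigma,\tau}\in\CF(J_\C)$ and that $i,j\in\tau$ are distinct.
By minimality and Lemma~\ref{lem:dictionary}, there are codewords
$a,b\supseteq\sigma$ such that $a$ misses $\tau\setminus\{i\}$ and $b$ misses
$\tau\setminus\{j\}$. Then $a\cap b$ contains $\sigma$ and misses $\tau$, so
$a\cap b\notin\C$.

Conversely, suppose that $a,b\in\C$ and $a\cap b\notin\C$. Then
$\chi_{a\cap b}$ is a multiple of some $f_{\sigma,\tau}\in\CF(J_\C)$, so
$a\cap b$ contains $\sigma$ and misses $\tau$. By Lemma~\ref{lem:dictionary},
both $a$ and $b$ meet $\tau$. They must do so in different elements, so
$|\tau|\ge2$. This proves the equivalence.

Now let $\C$ be $\cap$-complete. Take one real coordinate $y_c$ for each
codeword $c$. In the Euclidean space $H=\{y\in\R^\C\mid\sum_c y_c=0\}$, define
the open convex sets
\begin{equation}\label{eq:realization}
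U_i=\{y\in H\mid y_c<0\text{ for every codeword } c\text{ with } i\notin c\}.
\end{equation}
A point $y$ lies in $U_i$ exactly when $i$ belongs to every $c$ with
$y_c\ge0$. That is,
\[
w(y)=\bigcap_{c\,:\,y_c\ge0}c .
\]
Every $y\in H$ has a nonnegative coordinate, so $w(y)$ is a codeword. Each
codeword $c$ occurs, at the point with $y_c=|\C|-1$ and all other coordinates
equal to $-1$. Thus the $U_i$ realize $\C$.
\end{proof}

As in any realization, $U_i$ is nonempty whenever neuron $i$ occurs in some
codeword.

\section{Examples}\label{sec:examples}

The first example shows where the walk needs open sets, and the second writes
out the realization \eqref{eq:realization}.

\begin{example}[Lemma~\ref{lem:walk}]
On the line, take $U_1=(-1,\tfrac12)$, $U_2=[\tfrac12,2)$, $p_1=1$ and $p_2=0$.
Every hypothesis holds except that $U_2$ is not open, and the two sets are
disjoint. The walk gets stuck at $y=\tfrac12$, whatever the value of $\eps$. A
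move toward $p_1$ does not land in $U_1$, and a move toward $p_2$ does not land
in $U_2$.
\end{example}

\begin{example}[formula \eqref{eq:realization}]
For the code of Example~\ref{ex:complete}, the space $H$ is the hyperplane
$y_\emptyset+y_1+y_{12}+y_{13}=0$ in $\R^4$, and
\[
U_1=\{y_\emptyset<0\},\qquad
U_2=\{y_\emptyset,\,y_1,\,y_{13}<0\},\qquad
U_3=\{y_\emptyset,\,y_1,\,y_{12}<0\}.
\]
The point $(-1,-1,3,-1)$ has pattern $12$. The point $(-1,-1,1,1)$ has pattern
$12\cap13=1$, which is a codeword because $\C$ is $\cap$-complete.
\end{example}

\end{document}
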